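\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\title{\bfseries\sffamily Augmented-Sparse Barriers with Parameter Equal to
the Dimension for All Separable Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Goulart gave self-concordant barriers with sparse plus low-rank
Hessians for three nonsymmetric cones. For the dual relative entropy cone, of
dimension $2d+1$, their parameter is $3d$. We prove that every separable cone of
dimension $n$ has a barrier with parameter $n$ whose Hessian is a positive
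definite matrix with $\mathcal O(n)$ nonzeros plus one rank-one term, and that
the conjugate barrier has the same structure. The class contains the conic hull
of the epigraph of any sum of non-affine univariate convex functions, all
$\phi$-divergence cones, and their duals. No smoothness or operator convexity is
assumed, and the parameter cannot be lowered in general. For the dual relative
entropy cone we obtain the optimal parameter $2d+1$ in closed form. The proof
rests on a new majorization inequality for the canonical barrier of a
three-dimensional cone.
\end{abstract}

\section{Literature Review}

An interior point method (IPM) accesses a convex cone through a logarithmically
homogeneous self-concordant barrier (LHSCB). Two features of the barrier govern
the cost of the method. Its parameter $\nu$ enters the iteration bound
$\mathcal O(\sqrt\nu\ln(1/\epsilon))$~\cite{NN94}, and the structure of its
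Hessian determines the work per iteration. The universal and entropic
barriers~\cite{NN94,BE19} and the canonical barrier~\cite{Hil14a,Fox15} have
$\nu=n$ on every proper cone in $\R^n$. However, they are defined by an integral
or a partial differential equation in $n$ variables, and their Hessians have no
known structure in general.

Many constraints in applications involve a separable function
$\sum_{i=1}^d\phi_i(x_i)$. The usual treatment is an extended formulation with
one three-dimensional cone for each term~\cite{Cha09}. This keeps the linear
algebra sparse, but it typically has $\nu=3d$ for a cone of dimension $d+2$.
Better three-dimensional barriers, such as the optimal power cone barrier of
Zhang, Fu and Dai~\cite{ZFD26}, cannot bring this below $2d$, since each cone
contributes at least $2$. One can instead homogenize a barrier of the epigraph,
but the general rule for doing so loses a factor of more than $9$~\cite{FJS96}.

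Structured barriers with $\nu=n$ are known for special functions. Karimi and
Tun\c{c}el~\cite{KT19} treated the relative entropy. Coey, Kapelevich and
Vielma~\cite{CKV21} treated functions with a matrix monotone derivative, and
Fawzi and Saunderson~\cite{FS23} perspectives of operator convex functions; see
also~\cite{HSF25}. These proofs verify the compatibility condition
of~\cite[Section 5.1]{NN94}, which bounds the third derivative of $\phi_i$ in
terms of the second. They do not apply to functions such as $|x|^3$ or the Huber
loss.

Chen and Goulart~\cite{CG23} introduced \emph{augmented sparsity}, a property of
the Hessian that permits sparse LDL factorization with a static ordering. They
established it for barriers of the duals of generalized power, power mean and
relative entropy cones. The first two barriers come from~\cite{RX22} and have
parameters within one of optimal. The third has the parameter $3d$ of the
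extended formulation, and they left its reduction aside.

This paper makes three contributions: (1) an augmented-sparse barrier with
$\nu=n$ for every separable cone, with arbitrary convex terms, which includes an
optimal replacement for the third barrier of~\cite{CG23}; (2) a variant that
accepts any barriers for the individual terms, at an additive cost of
$\mathcal O(d^{2/3})$ in $\nu$; (3) a proof that the conjugate barriers have the
same form. The construction subtracts multiples of the logarithms of two shared
variables. For one shared variable this device goes back to the barriers for the
spectral norm and $\infty$-norm cones~\cite{NN94}.

Section~\ref{sec:problem} recalls the facts about barriers that we use, and
Section~\ref{sec:aug} recalls augmented sparsity. Section~\ref{sec:main} defines
separable cones, states the main theorem and decomposes the Hessian.
Section~\ref{sec:conj} treats conjugate barriers and Section~\ref{sec:end}
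concludes. The main theorem is proved in Appendix~\ref{app:main}, using the
inequality of Appendix~\ref{app:major}.

\paragraph*{Notation}
We write $[d]=\{1,\dots,d\}$. A cone is \emph{proper} if it is closed, convex
and pointed and has nonempty interior. The dual of $\K$ is $\K^*$. For a
function $f$, a point $z$ and a direction $h$ we put
\[
Q_f(z,h)=f''(z)[h,h],\qquad T_f(z,h)=-\tfrac12f'''(z)[h,h,h].
\]
A dot denotes a derivative along the direction under consideration.

\section{Problem Description}\label{sec:problem}

We consider the minimization of a linear function of $\xi$ subject to
$b-A\xi\in\K$, where $A$ is sparse and $\K$ is proper. At each iteration, a
dual-scaling IPM such as that of~\cite{CG23} factors
\begin{equation}\label{eq:kkt}
\begin{bmatrix}\varepsilon_0 I&A^\top\\A&-\mu H\end{bmatrix},
\end{equation}
where $\mu>0$, $\varepsilon_0>0$ is a regularization, and $H$ is the Hessian of a
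barrier of $\K^*$. We seek barriers that have a small parameter and make this
factorization cheap.

\subsubsection*{LHSCB functions}
A $\nu$-LHSCB of $\K$ is a smooth function $f$ on $\inte\K$ that has positive
definite Hessian, tends to $+\infty$ at the boundary, and satisfies
\[
T_f(z,h)\le Q_f(z,h)^{3/2},\qquad f(\lambda z)=f(z)-\nu\ln\lambda
\]
for all $z\in\inte\K$, all $h$ and all $\lambda>0$. Since $T_f$ is odd in $h$,
the first condition also bounds $|T_f|$. The following facts are
standard~\cite[Chapter 2]{NN94}. Homogeneity gives
\begin{equation}\label{eq:hom}
f'(z)[z]=-\nu,\qquad f''(z)z=-f'(z),\qquad f'''(z)[z]=-2f''(z).
\end{equation}
The conjugate $f^*(y)=\sup_z\{-y^\top z-f(z)\}$ is a $\nu$-LHSCB of $\K^*$. The
map $z\mapsto y=-f'(z)$ is a bijection from $\inte\K$ to $\inte\K^*$, and
\begin{equation}\label{eq:conj}
(f^*)'(y)=-z,\qquad f^*(y)=-\nu-f(z),\qquad (f^*)''(y)=f''(z)^{-1}.
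\end{equation}
The Dikin ellipsoids of $f$ and $f^*$ lie in $\K$ and $\K^*$, and therefore
\begin{equation}\label{eq:dikin}
y^\top f''(z)^{-1}y\le(y^\top z)^2\quad\forall y\in\K^*,\qquad
f''(z)[e,e]\le f'(z)[e]^2\quad\forall e\in\K.
\end{equation}

On every proper cone in $\R^k$, the equation $\ln\det f''=2f$ has a unique
smooth convex solution that tends to $+\infty$ at the boundary. This follows
from work of Cheng and Yau~\cite{CY77}. Hildebrand~\cite{Hil14a} and
Fox~\cite{Fox15} proved that the solution is a $k$-LHSCB. It is called the
\emph{canonical barrier}, and we keep the name after adding a constant. The
canonical barrier of a product is the sum of those of the factors.
By~\eqref{eq:conj}, the conjugate of a canonical barrier is canonical.

\section{Augmented Sparsity}\label{sec:aug}

\begin{definition}[\cite{CG23}]\label{def:aug}
A matrix $H=D+\sum_{i\in[n_1]}p_ip_i^\top-\sum_{j\in[n_2]}r_jr_j^\top$, with $D$
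sparse and $n_1,n_2$ small, is \emph{augmented-sparse} if
$D-\sum_jr_jr_j^\top\succ0$.
\end{definition}

We will only need $H=D+pp^\top$ with $D\succ0$. A linear system with
matrix~\eqref{eq:kkt} is then equivalent to one with matrix
\[
\begin{bmatrix}\varepsilon_0 I&0&A^\top\\0&1&\sqrt\mu\,p^\top\\
A&\sqrt\mu\,p&-\mu D\end{bmatrix}.
\]
This matrix is sparse and quasidefinite, so each of its symmetric permutations
has an LDL factorization with diagonal middle factor~\cite{Van95}.

\section{Sparse Decomposition in Separable Cones}\label{sec:main}

We define the cones and their barriers in Section~\ref{sec:cones} and decompose
the Hessians in Section~\ref{sec:sparse}.

\subsection{Separable cones}\label{sec:cones}

The next operation is the partial addition of convex
cones~\cite[Section 3]{Roc70}.

\begin{definition}[Partial Sum]
A \emph{block} is a proper cone $\B\subset\R\times\R\times\R^k$, with points
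$(t,u,x)$, that contains $e:=(1,0,0)$ and on which $u\ge0$. The \emph{partial
sum} of blocks $\B_i\subset\R^{2+k_i}$, $i\in[d]$, is the cone
\[
\K=\Big\{\Big(\sum_{i\in[d]}t_i,\,u,\,x_1,\dots,x_d\Big):
(t_i,u,x_i)\in\B_i,\ \forall i\in[d]\Big\}
\]
of dimension $2+\sum_ik_i$.
\end{definition}

\begin{definition}[Separable Cone]
A block is \emph{elementary} if it is three-dimensional, or if it is the product
of one of the rays $\{t\ge0\}$, $\{u\ge0\}$ with a three-dimensional cone in the
remaining variables. A partial sum of elementary blocks is \emph{separable}. If
the same ray is a factor of every block, then it is a factor of the partial sum,
and we also call the other factor separable.
\end{definition}

The main example has three-dimensional blocks and dimension $d+2$:
\[
\K_{\rm sep}=\cl\Big\{(t,u,x):u>0,\ t\ge\sum_{i\in[d]}u\,\phi_i(x_i/u)\Big\}.
\]
Here each $\phi_i:\R\to\R\cup\{+\infty\}$ is any closed convex function that is
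finite on some open interval and is not affine on $\R$. Blocks with the factor
$\{u\ge0\}$ give the divergence cones of dimension $2d+1$,
\[
\K_{\rm div}=\cl\Big\{(t,v,w)\in\R\times\R^d_{++}\times\R^d_{++}:
t\ge\sum_{i\in[d]}v_i\,\phi_i(w_i/v_i)\Big\},
\]
for arbitrary convex $\phi_i:(0,\infty)\to\R$. Blocks with the factor
$\{t\ge0\}$ give conic hulls of products of planar convex sets, and in particular
the duals $\K_{\rm div}^*$. The choice $\phi_i(x)=x\ln x$ gives the relative
entropy cone $\K_{\rm rel}$, with dual
\[
\K_{\rm rel}^*=\cl\{(u,v,w)\in\R_{++}\times\R^d_{++}\times\R^d:
\gamma_i\ge0,\ \forall i\in[d]\},\qquad
\gamma_i:=w_i-u\ln\frac u{v_i}+u.
\]

We now build a barrier for a partial sum $\K$ from $\nu_i$-LHSCBs $f_i$ of its
blocks and a weight $\theta\ge1$. Given $z=(t,u,x)\in\inte\K$, choose $s>0$ and
$z_i=(t_i,u,x_i)\in\inte\B_i$ such that
\begin{equation}\label{eq:system}
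-\partial_tf_i(z_i)=\frac1s,\quad\forall i\in[d],\qquad
\sum_{i\in[d]}t_i-(d-\theta)s=t.
\end{equation}
This system has exactly one solution (Lemma~\ref{lem:construction}), and we
define
\begin{equation}\label{eq:F}
F_\theta(z)=\sum_{i\in[d]}f_i(z_i)+(d-\theta)\ln(su).
\end{equation}
For $\theta=d$ this is the barrier of the extended formulation, minimized over
the auxiliary variables $t_i$. If every block has the factor $\{t\ge0\}$ and
every $f_i$ is $-\ln t$ plus a function of the other variables, then $F_1$ has
the same form. We discard the term $-\ln t$ when we discard the ray, and
likewise for $u$.

\begin{theorem}\label{thm:main}
For separable cones, general partial sums and dual relative entropy cones:
\begin{enumerate}[i)]
\item Let $\K$ be a separable cone of dimension $n$, and let $f_i$ be the
canonical barriers of its blocks. Then $F_1$ is an $n$-LHSCB of $\K$. No smaller
parameter is possible for $\K_{\rm div}$, for $\K_{\rm sep}$ when the domain of
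each $\phi_i$ has interior $(0,\infty)$, or for the duals of these cones.

\item Let $\K$ be a partial sum of $d$ blocks of any dimensions, let $f_i$ be any
$\nu_i$-LHSCBs of the blocks, and let $\theta=1+(2d)^{2/3}$. Then $F_\theta$ is
an LHSCB of $\K$ with parameter $2\theta+\sum_{i\in[d]}(\nu_i-2)$.

\item The function
\begin{equation}\label{eq:rel}
f^*_{\rm rel}(u,v,w)=-\sum_{i\in[d]}\ln\gamma_i-\sum_{i\in[d]}\ln v_i-\ln u
\end{equation}
is an LHSCB of $\K^*_{\rm rel}$ with the optimal parameter $2d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part i) is the main result. For $\K_{\rm sep}$ it lowers the parameter $3d$ of
the extended formulation to $d+2$. It uses canonical barriers only in dimension
three, one for each distinct block. Analytic formulas for them are known for
exponential and power cones~\cite{Hil14b}. In general they solve an equation in
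two variables, after homogeneity is used. Part ii) avoids this equation: any
$3$-LHSCBs of the blocks, such as their universal barriers, give the parameter
$d+2+2(2d)^{2/3}$ for $\K_{\rm sep}$.

If the hyperplane $t=0$ meets $\inte\K_{\rm sep}$, restriction to it gives a
$(d+2)$-LHSCB for the conic hull of $\{x:\sum_i\phi_i(x_i)\le0\}$. This covers
$p$-norm and Orlicz norm cones. We do not lower the parameters of the two power
cone barriers in~\cite{CG23}.

Part iii) replaces the term $-d\ln u$ in the barrier of~\cite[Theorem 1]{CG23} by
$-\ln u$. For this particular cone the value $2d+1$ is already attained,
implicitly, by the conjugate of the barrier in~\cite{KT19}, and~\eqref{eq:rel}
can also be obtained from the compatibility calculus of~\cite{NN94}. More
generally, one shared variable is much easier than two. For
$\K=\{t\ge\sum_ig_i(x_i)\}$ we have
\[
\int_\K \exp(-\lambda t-y^\top x)\,dt\,dx
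=\frac1\lambda\prod_{i\in[d]}\int\exp(-\lambda g_i(x_i)-y_i^\top x_i)\,dx_i.
\]
The logarithm of this integral is the universal barrier of $\K^*$, which has
parameter $n$~\cite{BE19}. It is a second optimal barrier for $\K_{\rm div}^*$
with sparse Hessian, and it is computable by quadrature. For $\K_{\rm sep}$ the
integration over $u$ couples the blocks, and this argument fails.

\subsection{Sparsity exploitation}\label{sec:sparse}

Write $\omega=(u,x)$ and $\omega_i=(u,x_i)=J_i\omega$, and let $e_u$ be the
coordinate vector of $u$. At the solution of~\eqref{eq:system}, partition the
block Hessians according to $(t_i,\omega_i)$ as
\[
f_i''(z_i)=\begin{bmatrix}\eta_i&b_i^\top\\b_i&G_i\end{bmatrix}.
\]

\begin{theorem}\label{thm:sparse}
For every $\theta\ge1$, the Hessian of~\eqref{eq:F} satisfies
Definition~\ref{def:aug} with $n_1=1$, $n_2=0$. Specifically,
$F_\theta''(z)=D+pp^\top$ with
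\[
D=\begin{bmatrix}\varepsilon(2-\varepsilon)q_0^2&\varepsilon q_0q^\top\\
\varepsilon q_0q&S\end{bmatrix}\succ0,\qquad
p=\begin{bmatrix}(1-\varepsilon)q_0\\q\end{bmatrix},
\]
where
\begin{gather*}
S=\sum_{i\in[d]}J_i^\top\Big(G_i-\frac{b_ib_i^\top}{\eta_i}\Big)J_i
-\frac{d-\theta}{u^2}e_ue_u^\top,\qquad
\kappa=\theta+\sum_{i\in[d]}\Big(\frac1{s^2\eta_i}-1\Big),\\
q_0=\frac1{s\sqrt\kappa},\qquad
q=q_0\sum_{i\in[d]}\frac{J_i^\top b_i}{\eta_i},\qquad
\varepsilon=\frac1{1+q^\top S^{-1}q}.
\end{gather*}
Apart from its first two rows and columns, $D$ is block diagonal with blocks of
order $k_i$.
\end{theorem}

\begin{proof}
By~\eqref{eq:dikin} we have $s^2\eta_i\le1$, so $\kappa\ge\theta$. Fix
$h=(\dot t,\dot\omega)$ and put $c=\dot s/s$. Differentiating~\eqref{eq:system}
gives $\eta_i\dot t_i+b_i^\top\dot\omega_i=c/s$ and then
$\dot t=s\kappa c-\sum_ib_i^\top\dot\omega_i/\eta_i$. We complete the square in
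each block of the formula~\eqref{eq:QT} for the second derivative, and obtain
\[
F_\theta''(z)[h,h]=\kappa c^2+\dot\omega^\top S\dot\omega
=(q_0\dot t+q^\top\dot\omega)^2+\dot\omega^\top S\dot\omega.
\]
The left side is positive definite by Lemma~\ref{lem:construction}, and $\dot t$
can be chosen to cancel the square. Hence $S\succ0$. The right side equals
$h^\top(D+pp^\top)h$. Finally, the Schur complement of $S$ in $D$ is
$\varepsilon q_0^2(2-\varepsilon-\varepsilon q^\top S^{-1}q)=\varepsilon q_0^2>0$.
\end{proof}

For a separable cone $k_i\le2$. Thus $D$ has $\mathcal O(n)$ nonzeros, and $D,p$
are formed from the block Hessians in $\mathcal O(n)$ operations. Discarding a
ray or restricting to $t=0$ takes a principal submatrix, which preserves the
decomposition. The Hessian of~\eqref{eq:rel} needs no low-rank term at all. It is
the sparse matrix of~\cite[Theorem 4]{CG23} with its $(u,u)$ entry reduced by
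$(d-1)/u^2$.

\section{Functional Proximity Measures}\label{sec:conj}

The centrality test in~\cite{CG23} evaluates a barrier together with its
conjugate. Conjugate information is usually derived separately for each
cone~\cite{KAV22,CG23}. Here one computation covers the whole class, because the
construction commutes with conjugation.

Write the points of $\B_i^*$ as $(\lambda,\mu_i,y_i)$. This cone contains
$(0,1,0)$ and $\lambda\ge0$ on it. So it is a block once the first two
coordinates exchange roles, and it is elementary if $\B_i$ is.

\begin{theorem}\label{thm:conj}
In the setting of Theorem~\ref{thm:main}\,i) or ii), $\K^*$ is the partial sum of
the blocks $\B_i^*$. If $\widehat F_\theta$ is the function~\eqref{eq:F} built
from the $f_i^*$, then $F_\theta^*=\widehat F_\theta+2(d-\theta)$. In particular,
Theorem~\ref{thm:sparse} also applies to the conjugate barrier.
\end{theorem}

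\begin{proof}
Let $\K'$ be the partial sum of the $\B_i^*$. Summing inner products over the
blocks shows that $\K'\subset\K^*$. Take $z\in\inte\K$ and put
$(1/s,\mu_i,y_i)=-f_i'(z_i)$. By Lemma~\ref{lem:construction},
\[
z^*:=-F_\theta'(z)=\Big(\frac1s,\ \sum_i\mu_i-\frac{d-\theta}u,\ y_1,\dots,y_d\Big).
\]
By~\eqref{eq:conj}, $-\partial_\mu f_i^*(1/s,\mu_i,y_i)=u$ for every $i$. Hence
the $\mu_i$ and the scalar $1/u$ solve the system~\eqref{eq:system} for the dual
blocks at $z^*$. This gives $z^*\in\inte\K'$, and so $\K'=\K^*$. It also gives
\[
\widehat F_\theta(z^*)=\sum_i\big(-\nu_i-f_i(z_i)\big)-(d-\theta)\ln(su)
=-\sum_i\nu_i-F_\theta(z).
\]
Now apply~\eqref{eq:conj} to $F_\theta$, whose parameter is
$\sum_i\nu_i-2(d-\theta)$.
\end{proof}

\subsection{Computation of gradients}

Let $\tau_i(s)$ be the solution $t_i$ of the $i$th equation
in~\eqref{eq:system}, and let $g_i(\omega_i)=\min\{t:(t,\omega_i)\in\B_i\}$. The
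system reduces to the scalar equation
\begin{equation}\label{eq:scalar}
\psi(s):=\theta s+\sum_{i\in[d]}(\tau_i(s)-s)=t.
\end{equation}
The proof of Lemma~\ref{lem:construction} shows that $\psi'\ge\theta$ and
$g_i+s\le\tau_i(s)\le g_i+\nu_is$. Thus all the equations are monotone and have
explicit brackets, and one evaluation of $\psi$ consists of $d$ independent
scalar solves. By Theorem~\ref{thm:conj}, the same procedure with the $f_i^*$
gives the conjugate gradient.

For~\eqref{eq:rel} there are no inner solves, as in~\cite[Section 5]{CG23}. Given
$(t,q,r)\in\inte\K_{\rm rel}$, the equation $-(f^*_{\rm rel})'(u,v,w)=(t,q,r)$
reads $\gamma_i=1/r_i$, $v_i=(ur_i+1)/q_i$ and
\[
\xi+\sum_{i\in[d]}r_i\ln\frac{r_i+\xi}{q_i}-t=0,\qquad \xi=1/u.
\]
The left side is concave, increasing, unbounded and negative at $0$. Newton's
method started at $\xi=0$ therefore increases to the root and converges
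quadratically.

\section{Conclusion}\label{sec:end}

Every separable cone has a conjugate pair of barriers whose parameter is the
dimension and whose Hessians need one extra row and column in a quasidefinite
factorization. For these cones, sparse linear algebra does not require the larger
parameter of an extended formulation. Our results concern parameters and matrix
structure, and we have not run numerical experiments. We do not know whether
Theorem~\ref{thm:main}\,i) extends to blocks of arbitrary dimension.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish every property of $F_\theta$ except self-concordance. For an
LHSCB $f$ of a block, an interior point $z=(t,u,x)$ and a direction
$h=(\dot t,\dot u,\dot x)$, put
\begin{equation}\label{eq:ac}
a=\frac{\dot u}u,\qquad c=-\frac{f''(z)[e,h]}{f'(z)[e]}.
\end{equation}
In the inner product $f''(z)$, these are the products of $h$ with
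$f''(z)^{-1}e_u/u$ and with $-e/f'(z)[e]$. Both vectors have norm at most $1$
by~\eqref{eq:dikin}, and they are orthogonal because $e_u^\top e=0$. Hence
\begin{equation}\label{eq:bessel}
a^2+c^2\le Q_f(z,h).
\end{equation}

\begin{lemma}\label{lem:construction}
A partial sum $\K$ is a proper cone. For every $\theta\ge1$ the following hold.
\begin{enumerate}[a)]
\item The system~\eqref{eq:system} is solvable exactly when $z\in\inte\K$. The
solution is unique and smooth in $z$.
\item We have $\partial_tF_\theta=-1/s$, and the derivatives in $(u,x)$ are those
of~\eqref{eq:F} with $s$ and the $t_i$ held fixed. Along any direction $h$, all
the pairs $(z_i,\dot z_i)$ have the same numbers~\eqref{eq:ac}, with
$c=\dot s/s$. Writing $Q_i=Q_{f_i}(z_i,\dot z_i)$ and $T_i=T_{f_i}(z_i,\dot z_i)$,
\begin{equation}\label{eq:QT}
Q_{F_\theta}=\sum_iQ_i-(d-\theta)(a^2+c^2),\qquad
T_{F_\theta}=\sum_iT_i-(d-\theta)(a^3+c^3).
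\end{equation}
\item $F_\theta$ has positive definite Hessian, is logarithmically homogeneous
with parameter $2\theta+\sum_i(\nu_i-2)$, and tends to $+\infty$ at the boundary
of $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
An interior point of $\B_i^*$ has positive first coordinate, so $g_i$ has a
linear minorant. Thus $\B_i$ is the epigraph of the closed proper sublinear
function $g_i$, and $\K$ is the closed epigraph of $\sum_ig_i(\omega_i)$. If
$\pm z\in\K$, then the nonnegative numbers $g_i(\omega_i)+g_i(-\omega_i)$ all
vanish. Since the blocks are pointed, $z=0$. Let $\Omega_i$ be the interior of
the domain of $g_i$. It contains a point with $u=1$, so
\[
\inte\K=\Big\{z:\ \omega_i\in\Omega_i\ \forall i,\ \ t>\sum_ig_i(\omega_i)\Big\}
\]
is nonempty.

a) Fix $\omega_i\in\Omega_i$. On $(g_i,\infty)$ the function
$\lambda(t)=-\partial_tf_i(t,\omega_i)$ is positive and has negative derivative.
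It is unbounded as $t\downarrow g_i$, because $f_i\to\infty$. Also
$(t-g_i)\lambda(t)\le\nu_i$, by~\eqref{eq:hom} and $-f_i'\in\B_i^*$. Hence
$\tau_i(s)$ is defined for all $s>0$, is smooth in $(s,\omega_i)$, and satisfies
$g_i<\tau_i(s)\le g_i+\nu_is$. By~\eqref{eq:dikin},
$\tau_i'(s)=1/(s^2\partial_t^2f_i)\ge1$, so $\tau_i(s)\ge g_i+s$. It follows that
$\psi'\ge\theta$ and $\psi(0+)=\sum_ig_i$. So~\eqref{eq:scalar} has a root
exactly when $t>\sum_ig_i$, and the root is unique and smooth in $z$.

b) Regard the right side of~\eqref{eq:F} as a function $\widetilde F$ of the
independent variables $\zeta=(t_1,\dots,t_d,s,u,x)$, and let
$L\zeta=(\sum_it_i-(d-\theta)s,u,x)$. At the solution $\zeta(z)$ we have
$L\zeta=z$, $\partial_{t_i}\widetilde F=-1/s$ and
$\partial_s\widetilde F=(d-\theta)/s$. Therefore $\widetilde F'$ vanishes on
$\ker L$, and the gradient formula follows.

Differentiating this property along the line through $z$ with direction $h$
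shows that $\widetilde F''[\dot\zeta,\cdot]$ also vanishes on $\ker L$. Since
$\ddot\zeta\in\ker L$, we obtain in turn
\[
F_\theta''[h,h]=\widetilde F''[\dot\zeta,\dot\zeta],\qquad
F_\theta'''[h,h,h]=\widetilde F'''[\dot\zeta,\dot\zeta,\dot\zeta].
\]
This is~\eqref{eq:QT} with $c=\dot s/s$. Differentiating $-f_i'(z_i)[e]=1/s$
shows that $\dot s/s$ is the number $c$ of~\eqref{eq:ac} for every block.

c) By~\eqref{eq:bessel}, all terms in
$Q_{F_\theta}=\theta(a^2+c^2)+\sum_i(Q_i-a^2-c^2)$ are nonnegative. If they
vanish, then $\dot s=0$ and every $\dot z_i=0$, so $h=0$. Scaling $z$ scales
$\zeta(z)$ by the same factor, which gives the parameter.

For the boundary behaviour, define for $\sigma>0$
\begin{align*}
\Psi_i(\sigma,\omega_i)&=\min_{t'}\{f_i(t',\omega_i)+t'/\sigma\}+\ln(\sigma u),\\
\Gamma(\sigma,z)&=\sum_i\Psi_i(\sigma,\omega_i)-t/\sigma-\theta\ln(\sigma u)-(d-\theta).
\end{align*}
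The minimum is attained at $\tau_i(\sigma)$, so
$\partial_\sigma\Gamma=(t-\psi(\sigma))/\sigma^2$. Consequently
$F_\theta(z)=\Gamma(s,z)\ge\Gamma(\sigma,z)$ for every $\sigma$. The function
$f_i+\ln u$ is convex by~\eqref{eq:bessel}. Hence $\Psi_i(\sigma,\cdot)$ is finite
and convex on $\Omega_i$, and so it is bounded below on bounded sets. Let interior
points $z^j$ converge to a boundary point $\bar z$. There are three cases.
\begin{enumerate}
\item If $\bar u=0$, then $\Gamma(1,z^j)\to\infty$ because of the term
$-\theta\ln u$.
\item Suppose that $\bar u>0$ and $\bar\omega_i\notin\Omega_i$ for some $i$. Let
$\tau^j$ be the minimizer in $\Psi_i(1,\omega_i^j)$. These numbers are bounded
below. Along a bounded subsequence, $f_i(\tau^j,\omega_i^j)\to\infty$. Along a
subsequence with $\tau^j\to\infty$, we have
$\Psi_i(1,\omega_i^j)\ge\Psi_i(2,\omega_i^j)+\tau^j/2-\ln2\to\infty$. So again
$\Gamma(1,z^j)\to\infty$.
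\item Otherwise every $\bar\omega_i\in\Omega_i$ and
$\bar t=\sum_ig_i(\bar\omega_i)$. Then
$\liminf_jF_\theta(z^j)\ge\Gamma(\sigma,\bar z)$ for every $\sigma$. Since
$\partial_\sigma\Gamma(\sigma,\bar z)\le-\theta/\sigma$, this bound tends to
$+\infty$ as $\sigma\downarrow0$.\qedhere
\end{enumerate}
\end{proof}

The difficulty for $\theta=1$ is that~\eqref{eq:QT} subtracts $d-1$ copies of
$a^3+c^3$. The next condition controls this subtraction.

\begin{definition}
An LHSCB $f$ of a block is \emph{admissible} if, for every $z$ and $h$, there is
a real symmetric matrix $M$ of some order with
\[
M_{11}=a,\qquad M_{22}=c,\qquad\tr M^2=Q_f(z,h),\qquad\tr M^3=T_f(z,h).
\]
\end{definition}

\begin{lemma}\label{lem:glue}
If every $f_i$ is admissible, then $F_1$ is an LHSCB of $\K$.
\end{lemma}

\begin{proof}
Fix $z$ and $h$, and write the matrix for $(z_i,\dot z_i)$ as
\[
M_i=\begin{bmatrix}a&m_i&\alpha_i^\top\\m_i&c&\beta_i^\top\\
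\alpha_i&\beta_i&R_i\end{bmatrix}.
\]
Changing the sign of the first row and column if necessary, we may assume that
$\alpha_i^\top\beta_i\ge0$. Expanding the traces gives
\begin{align*}
Q_i&=a^2+c^2+2m_i^2+2\|\alpha_i\|^2+2\|\beta_i\|^2+\tr R_i^2,\\
T_i&=a^3+c^3+3(a+c)m_i^2+6m_i\alpha_i^\top\beta_i
+3\alpha_i^\top(aI+R_i)\alpha_i+3\beta_i^\top(cI+R_i)\beta_i+\tr R_i^3.
\end{align*}
Let $M$ be the matrix of the same form in which $m=(\sum_im_i^2)^{1/2}$, the
vectors $\alpha$ and $\beta$ stack the $\alpha_i$ and the $\beta_i$, and $R$ is
block diagonal with blocks $R_i$. The same expansions and~\eqref{eq:QT} give
\[
\tr M^2=Q_{F_1},\qquad
\tr M^3-T_{F_1}=6\sum_i(m-m_i)\,\alpha_i^\top\beta_i\ge0.
\]
Thus $T_{F_1}\le\tr M^3\le(\tr M^2)^{3/2}=Q_{F_1}^{3/2}$.
Lemma~\ref{lem:construction} supplies the other properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the three parts in order.

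i) We show that the canonical barrier of an elementary block is admissible.
Suppose first that the block is three-dimensional, and apply
Lemma~\ref{lem:major} below with $y=e_u$. The numbers $a,c,r$ lie in
$[\rho_3,\rho_1]$ and have the same sum as $\rho_1,\rho_2,\rho_3$. So $(a,c,r)$ is
majorized by $(\rho_1,\rho_2,\rho_3)$. By Horn's theorem~\cite{Hor54}, a vector
majorized by $\rho$ is the diagonal of a real symmetric matrix with eigenvalues
$\rho$. This matrix has the required properties.

Suppose next that the block is $\{t\ge0\}\times\Cc$, so that $c=\dot t/t$.
Lemma~\ref{lem:major} for $\Cc$ gives $a\in[\rho_3,\rho_1]$. Hence some symmetric
matrix with eigenvalues $\rho$ has the diagonal entry $a$. We take its direct sum
with the $1\times1$ matrix $(c)$ and reorder the coordinates. A block with the
factor $\{u\ge0\}$ is treated in the same way, with $a$ and $c$ exchanged.

By Lemma~\ref{lem:glue}, $F_1$ is an LHSCB. Since $\nu_i=k_i+2$, its parameter is
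the dimension $2+\sum_ik_i$. Discarding a ray amounts to fixing $t=1$ or $u=1$.
This preserves self-concordance and lowers both the dimension and the degree of
homogeneity by one.

For optimality we use a bound of Fawzi and Saunderson~\cite[Section 3.3]{FS23}:
if $g:\R^m_{++}\to\R$ is convex and positively homogeneous of degree one, then
every self-concordant barrier for the closure of its epigraph has parameter at
least $m+1$. It applies to $\K_{\rm div}$ with $m=2d$, and to the stated cones
$\K_{\rm sep}$ with $m=d+1$. Conjugation transfers it to the dual cones.

ii) Put $N=a^2+c^2$ and $\Delta_i=Q_i-N\ge0$, so that
$Q_{F_\theta}=\theta N+\sum_i\Delta_i$. The function
$\Delta\mapsto(N+\Delta)^{3/2}-N^{3/2}$ is convex and vanishes at $0$, so it is
superadditive on $\R_+$. Therefore
\[
\sum_iT_i\le\sum_i(N+\Delta_i)^{3/2}
\le\Big(N+\sum_i\Delta_i\Big)^{3/2}+(d-1)N^{3/2}.
\]
We have $|a^3+c^3|\le N^{3/2}$, $|d-\theta|\le d+1$ and $2d=(\theta-1)^{3/2}$.
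So~\eqref{eq:QT} gives
\[
T_{F_\theta}\le\Big(N+\sum_i\Delta_i\Big)^{3/2}+\big((\theta-1)N\big)^{3/2}
\le Q_{F_\theta}^{3/2},
\]
and Lemma~\ref{lem:construction} completes the proof of this part.

iii) Let $\Cc$ be $\K_{\rm rel}^*$ for $d=1$, with its standard $3$-LHSCB
$f=-\ln\gamma-\ln v-\ln u$~\cite[Appendix A]{CG23}. Along a line, put
$a=\dot u/u$, $\beta=\dot v/v$, $\pi=\dot\gamma/\gamma$ and
$\delta=u(\beta-a)^2/\gamma\ge0$. The second and third derivatives of $\gamma$ are
$-\gamma\delta$ and $\gamma\delta(a+2\beta)$. Hence
\[
Q_f=a^2+\beta^2+\pi^2+\delta,\qquad
T_f=a^3+\beta^3+\pi^3+\tfrac12\delta(a+2\beta+3\pi).
\]
These are the traces of the square and the cube of
\[
\begin{bmatrix}a&0&\sqrt{\delta/6}\\0&\beta&\sqrt{\delta/3}\\
\sqrt{\delta/6}&\sqrt{\delta/3}&\pi\end{bmatrix}.
\]
As in part i), $f-\ln t$ is therefore admissible on $\{t\ge0\}\times\Cc$. For $d$
such blocks and $\theta=1$, the solution of~\eqref{eq:system} is $t_i=s=t$, and
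$F_1=f^*_{\rm rel}-\ln t$. We apply Lemma~\ref{lem:glue} and discard the ray.
Optimality was shown in part i).
\end{proof}

\section{Majorization for three-dimensional canonical barriers}\label{app:major}

\begin{lemma}\label{lem:major}
Let $f$ be the canonical barrier of a proper cone $\Cc\subset\R^3$, let
$z\in\inte\Cc$ and let $l\in\R^3$. There are real numbers
$\rho_1\ge\rho_2\ge\rho_3$ with
\begin{equation}\label{eq:rho}
\sum_j\rho_j=-f'(z)[l],\qquad\sum_j\rho_j^2=Q_f(z,l),\qquad
\sum_j\rho_j^3=T_f(z,l).
\end{equation}
For all nonzero $y\in\Cc^*$ and $e\in\Cc$, the numbers
\[
a(l)=\frac{y^\top l}{y^\top z},\qquad c(l)=-\frac{f''(z)[e,l]}{f'(z)[e]}
\]
lie in $[\rho_3,\rho_1]$. If $y^\top e=0$, then so does
$r(l)=-f'(z)[l]-a(l)-c(l)$.
\end{lemma}

The proof is a maximum principle on a level surface of $f$, which is an affine
sphere. This method was used to bound the cubic form
in~\cite{Cal72,Hil14a,Fox15}, and the penalization in Step 3 follows the idea
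of~\cite{Yau75}. The identities~\eqref{eq:codazzi} and~\eqref{eq:gauss} are the
classical Codazzi and Gauss equations, which we derive for completeness. The new
ingredients are the test function $\Phi$, the identity~\eqref{eq:key} and Step 5.

\begin{proof}
\emph{Step 1: normalization.}
Write $\langle\cdot,\cdot\rangle$ for the inner product $f''(z)$ and $|\cdot|$ for
its norm. Let $T[\cdot,\cdot,\cdot]=-\frac12f'''(z)$, and define a commutative
product by $\langle l\circ l',l''\rangle=T[l,l',l'']$. By~\eqref{eq:hom},
\[
|z|^2=3,\qquad\langle z,l\rangle=-f'(z)[l],\qquad z\circ l=l.
\]
Since $\ln\det f''-2f$ is constant, differentiation shows that the map
$l'\mapsto l\circ l'$ has trace $\langle z,l\rangle$.

The lemma is invariant under simultaneous scaling of $z$ and $l$, so we may assume
that $f(z)=0$. Let $\mathcal M$ be the three-dimensional manifold of triples
$(z,h,k)$ such that $f(z)=0$, the three vectors are pairwise orthogonal, and
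$|h|^2=|k|^2=3/2$. Define functions on $\mathcal M$ by $C=\frac43T[h,h,h]$ and
$E=\frac43T[h,h,k]$. The trace identity gives $\frac43T[h,k,k]=-C$ and
$\frac43T[k,k,k]=-E$, so
\begin{equation}\label{eq:table}
2\,h\circ h=z+Ch+Ek,\qquad 2\,h\circ k=Eh-Ck,\qquad 2\,k\circ k=z-Ch-Ek.
\end{equation}
Self-concordance in the directions $z\pm2h$ reads $21\pm6C\le27$, so $|C|\le1$.

Let $P(\xi)=4\xi^3-3\xi$. The equation $P(\xi)=C$ has three real roots, with power
sums $0$, $3/2$ and $3C/4$. They satisfy~\eqref{eq:rho} for $l=h$. The largest
root, which we call $\rho$, lies in $[1/2,1]$. Any direction can be written as
$l=mz+\sigma h$ with $\sigma\ge0$ and $(z,h,k)\in\mathcal M$. Passing from $h$ to
$l$ applies the map $\xi\mapsto m+\sigma\xi$ to each $\rho_j$, and also to $a,c,r$,
because $a(z)=c(z)=r(z)=1$. Replacing $l$ by $-l$ turns upper bounds into lower
bounds. It therefore suffices to prove that $a(h),c(h),r(h)\le\rho$.

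\emph{Step 2: structure equations.}
Define vector fields by their action on the triple:
\[
X(z,h,k)=(h,\,h\circ h,\,h\circ k),\quad
Y(z,h,k)=(k,\,k\circ h,\,k\circ k),\quad
V(z,h,k)=(0,k,-h).
\]
They are tangent to $\mathcal M$. For $V$ this is clear. For $X$ we have $Xf=0$
and, for $l,l'\in\{z,h,k\}$,
$X\langle l,l'\rangle=f'''[h,l,l']+2T[h,l,l']=0$. The same holds for $Y$.

For $l,l',l''\in\{h,k\}$, the derivative $X\,T[l,l',l'']$ equals
\[
-\tfrac12f''''[h,l,l',l'']+\langle h\circ l,l'\circ l''\rangle
+\langle h\circ l',l\circ l''\rangle+\langle h\circ l'',l\circ l'\rangle.
\]
This expression is symmetric in its four arguments, and the derivative along $Y$
is obtained by replacing the first argument $h$ by $k$. Together with a direct
computation for $V$, this gives
\begin{equation}\label{eq:codazzi}
YC=XE,\qquad YE=-XC,\qquad VC=3E,\qquad VE=-3C.
\end{equation}
Next, $[X,Y]z=Xk-Yh=0$, so $[X,Y]$ is a multiple of $V$. By~\eqref{eq:table}
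and~\eqref{eq:codazzi},
\begin{align*}
2[X,Y]h&=X(Eh-Ck)-Y(z+Ch+Ek)\\
&=-k+E(h\circ h-k\circ k)-2C\,h\circ k=(C^2+E^2-1)k.
\end{align*}
Thus
\begin{equation}\label{eq:gauss}
[X,Y]=\varkappa V,\qquad\varkappa=\tfrac12(C^2+E^2-1).
\end{equation}

Now regard $a=a(h)$ and $b=a(k)$ as functions on $\mathcal M$. The first
inequality in~\eqref{eq:dikin} reads $\frac13+\frac23(a^2+b^2)\le1$, so
$N:=1-a^2-b^2\ge0$. From~\eqref{eq:table},
\begin{equation}\label{eq:first}
2Xa=1+Ca+Eb-2a^2,\qquad 2Ya=2Xb=Ea-Cb-2ab,\qquad Xa+Yb=N,
\end{equation}
while $Va=b$ and $Vb=-a$. Let $\Lap=X^2+Y^2$. Then
\begin{equation}\label{eq:second}
\Lap C=-[X,Y]E=3\varkappa C,\qquad
\Lap a=XN-[X,Y]b=-2a\,Xa-2b\,Ya+\varkappa a.
\end{equation}

\emph{Step 3: the bound on $a$.}
Since $P$ is increasing on $[1/2,\infty)$, we must show that
\[
\Phi:=P(a)-C\le0\qquad\text{wherever }a\ge1/2.
\]
Put $W=4a^2-1$, so that $P'(a)=3W$, $P(a)=a(W-2)$ and $1-P(a)^2=(1-a^2)W^2$.
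Consider a point where $V\Phi=0$, that is, $E=Wb$. Substituting this and
$C=P(a)-\Phi$ into~\eqref{eq:first} and~\eqref{eq:gauss} gives
\[
2Xa=-WN-a\Phi,\qquad 2Ya=b\Phi,\qquad -2\varkappa=W^2N+2P(a)\Phi-\Phi^2.
\]
By~\eqref{eq:second} and $Wa-C=2a+\Phi$, at such a point
\begin{align*}
\Lap\Phi&=3W\Lap a+24a\big((Xa)^2+(Ya)^2\big)-3\varkappa C\\
&=3W\big(aWN+(a^2-b^2)\Phi\big)+6a\big((WN+a\Phi)^2+b^2\Phi^2\big)\\
&\qquad-\tfrac32\big(W^2N+2P(a)\Phi-\Phi^2\big)(2a+\Phi).
\end{align*}
We collect powers of $\Phi$, using $a^2-b^2=2a^2-1+N$ and $W(2a^2-1)-2aP(a)=1$:
\begin{equation}\label{eq:key}
\Lap\Phi=6aW^2N^2+\Big(3+\big(\tfrac92+6a^2\big)WN\Big)\Phi
+6a(2-a^2+b^2)\Phi^2+\tfrac32\Phi^3.
\end{equation}
Recall that $N\ge0$ and $a\le1$. Hence $\Lap\Phi\ge3\Phi$ at every point where
$V\Phi=0$, $a\ge1/2$ and $\Phi\ge0$.

Fix $y_0\in\inte\Cc^*$ and let $\chi=\ln(y_0^\top z)$. The sublevel sets of $\chi$
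in $\mathcal M$ are compact: in them $z$ is bounded, the surface $\{f=0\}$ is
closed in $\R^3$, and the fibres of $\mathcal M$ over it are compact. Also
$V\chi=0$, and the last identity of~\eqref{eq:first}, applied to $y_0$, gives
$\Lap\chi\le1$.

Suppose that $\Phi=\delta>0$ at some point with $a\ge1/2$. Since $\Phi\le2$, for
every $\epsilon>0$ the function $\Phi-\epsilon\chi$ attains a maximum on the closed
set $\{a\ge1/2\}$. Since $\chi$ is bounded below, $\Phi\ge\delta/2$ at the
maximizer for all small $\epsilon$. Where $a=1/2$ we have $\Phi=-1-C\le0$, so the
maximizer has $a>1/2$ and is a local maximizer on $\mathcal M$. There $V\Phi=0$ and
$\Lap\Phi\le\epsilon\Lap\chi\le\epsilon$. But~\eqref{eq:key} gives
$\Lap\Phi\ge3\delta/2$, a contradiction for small $\epsilon$. Thus $a(h)\le\rho$,
and the assertion about $a$ holds for every three-dimensional proper cone.

\emph{Step 4: the bound on $c$.}
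The conjugate $f^*$ is the canonical barrier of $\Cc^*$. Put $z^*=-f'(z)$ and
$l^*=f''(z)l$. By~\eqref{eq:hom},~\eqref{eq:conj} and the derivative of the last
identity in~\eqref{eq:conj}, the first three derivatives of $f^*$ at $z^*$ along
$l^*$ equal those of $f$ at $z$ along $l$. So the numbers $\rho_j$ are the same.
Moreover $c(l)=e^\top l^*/e^\top z^*$ with $e\in(\Cc^*)^*$. The assertion about $c$
is therefore the assertion about $a$ for $\Cc^*$.

\emph{Step 5: the bound on $r$.}
The vector $\hat e=-e/f'(z)[e]$ satisfies $c(l)=\langle\hat e,l\rangle$, so
$\hat e=\frac13z+\frac23\big(c(h)h+c(k)k\big)$. We have $|\hat e|\le1$
by~\eqref{eq:dikin}, and $a(\hat e)=0$ by assumption. Together with $N\ge0$, this
gives
\[
a(h)^2+a(k)^2\le1,\qquad c(h)^2+c(k)^2\le1,\qquad a(h)c(h)+a(k)c(k)=-\tfrac12.
\]
Let $h_j=\cos(2\pi j/3)\,h+\sin(2\pi j/3)\,k$ for $j=0,1,2$. The value of
$\frac43T_f$ in the direction $\cos\vartheta\,h+\sin\vartheta\,k$ is
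$C\cos3\vartheta+E\sin3\vartheta$. So the three directions $h_j$ have the same
$\rho$. By Steps 3 and 4, the numbers $p_j=\rho-a(h_j)$ and $q_j=\rho-c(h_j)$ are
nonnegative. They satisfy $\sum_jp_j=\sum_jq_j=3\rho$ and
\begin{equation}\label{eq:pq}
\sum_jp_jq_j=3\rho^2-\tfrac34\le3\rho^2-\tfrac34\big(a(h)^2+a(k)^2\big)
=p_0p_1+p_0p_2+p_1p_2.
\end{equation}
The same inequality holds with $p$ and $q$ exchanged.

Suppose that $r(h)=-a(h)-c(h)>\rho$. Then $p_0+q_0>3\rho$, so $q_0>p_1+p_2\ge0$
and $p_0>q_1+q_2\ge0$. From~\eqref{eq:pq},
\[
p_1p_2\ge p_0(q_0-p_1-p_2)+p_1q_1+p_2q_2>p_1q_1,
\]
and hence $p_2>q_1$. The exchanged inequality gives $q_1q_2>p_2q_2$ in the same
way, and hence $q_1>p_2$. This contradiction shows that $r(h)\le\rho$.
\end{proof}

\end{document}
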